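# POOLING DATA UNDER DYNAMICS SHIFT: PERFECT TRANSFER, EXPONENTIAL HARDNESS, AND CLIPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid reinforcement learning methods often train on one buffer that mixes source and target data. Pooling is biased when the source predicts the wrong values. We ask whether it is safe when the source predicts the right ones, so that the transfer modulus vanishes. It is not. We construct tabular source and target MDPs with identical optimal action values, in which one behavior policy covers every policy up to an absolute constant. Either dataset alone gives a near-optimal policy from polynomially many samples. Every algorithm that sees only the merged transitions needs $2^{\Omega(H)}$ samples at horizon $H$. For sufficiently large coverage coefficient $C$, the sample complexity is $C^{\Theta(H)}$ from pooled transitions and $C^{\Theta(\sqrt H)}$ from pooled episodes. Planning in the pooled model can also fail when the moduli of all policies are exponentially small, even with on-policy target data. In that regime an occupancy constraint restores a polynomial guarantee. No pooled algorithm has such a guarantee in terms of the optimal policy's modulus alone.

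## 1 INTRODUCTION

The simplest way to use data from a related environment is to put them in the same buffer as data from the environment of interest. Standard hybrid methods fit their critics to such a mixture (Song et al., 2023; Ball et al., 2023). Offline datasets assembled from several sites have the same form when the origin of each record is lost.

Anonymous (2027) keeps the two datasets apart, and bounds target performance through a transfer modulus. This quantity is the largest target Bellman error of a critic that fits the source. It depends on the policy used in the Bellman backup, so it can vanish even when the dynamics differ substantially. That work also exhibits a failure of pooling, but on an instance where the modulus is large and the source itself is misleading.

We study the remaining case: *if the modulus vanishes, may source data be treated as target data?* In regression the answer is yes, since merging two samples with the same regression function preserves that function. Merging two MDPs likewise preserves a common optimal value function.

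What merging does not preserve is coverage. Consider a staircase whose higher levels are exponentially rare. The source allows movement across the even edges and the target across the odd edges. No policy moves more than one level in either environment, but the pooled model contains a route to the top. Every part of this route is supported by data, and the learner must decide whether to believe the value it predicts.

Our contributions are as follows.

1. *Hardness under perfect transfer.* Dropping the environment labels makes learning exponentially hard with two actions, $O(H)$ states per stage, coverage coefficient 81, and identical optimal action values (Theorem 5). With coverage polynomial in $H$, the problem remains superpolynomially hard from complete episodes (Theorem 6).
2. *Matching exponents.* Upper bounds match both exponents up to constants. At constant coverage, a source fraction $\lambda$ costs $e^{\Theta(\lambda H)}$ pooled transitions in tabular MDPs, up to polynomial factors (Corollary 7).
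3. *Failure with online data.* On one instance all moduli are exponentially small, yet the pooled model recommends a bad policy under every sufficiently exploratory target collection policy (Theorem 8).
4. *Safe pooling.* If the modulus is small for every backup policy, a linear program on the pooled data has error linear in that modulus (Theorem 9). Labels are therefore needed for the policy dependence of transfer guarantees.

**Related work.** Transfer moduli are due to Hanneke & Kpotufe (2024), and we use the Bellman version of Anonymous (2027). Qu et al. (2025) show that a source with unknown shift may fail to help. Here the source is known to be correct, and adding it makes sufficient target data unusable.

An unrecorded label is a global confounder. Kausik et al. (2024) recover such labels under mixing and separation conditions. They also show that short episodes can be uninformative, and that fitted evaluation can fail under confounders with memory. Kwon et al. (2024) learn mixtures of a constant number of tabular MDPs by interaction. Neither work studies environments whose values agree.

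The closest lower bounds are those of Foster et al. (2022) and Jia et al. (2024), which use very large state spaces and classes that are not Bellman complete. Jia et al. show that state aggregation can raise concentrability from $O(H^3)$ to $2^{\Omega(H)}$. We borrow from these works the cancellation of errors between hidden types, the focus on coverage in an averaged model, and the idea of lengthening each step to obscure trajectories. Our transition bound needs only one hidden bit per episode, an absolute coverage constant, and the complete tabular class. Recent exponential bounds for small partially observed models rely on history-dependent logging (Jajoo, 2026; Luo et al., 2026), whereas our behavior policy flips the same coin at every state. The staircase is a form of Parrondo's paradox (Harmer & Abbott, 1999).

## 2 Learning from Pooled Source and Target Data

**Data and objective.** Two finite MDPs, indexed by $M\in\{\mathrm{src},\mathrm{tar}\}$, have horizon $H$, at most $S$ states per stage, and $A$ actions. They share a known initial distribution $\rho$ and known rewards $r_h(s,a)\in[0,1]$. Their kernels $P_{M,h}$ may differ. We write $d^\pi_{M,h}$, $Q^\pi_{M,h}$, $V^\pi_{M,h}$ and $\mathbb E^\pi_M$ for the occupancy, values and expectation under a policy $\pi$. The objective is
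$$\mathrm{SubOpt}(\pi)=V^\star_{\mathrm{tar},1}(\rho)-V^\pi_{\mathrm{tar},1}(\rho).$$

A *pooled episode* runs a known Markov policy $\mu$ in the source with probability $\lambda\in(0,1/2]$, and in the target otherwise. This choice, the *label*, is not recorded. The learner receives either $n$ independent pooled episodes, or $n$ *pooled transitions* $(s_h,a_h,s_{h+1})$ per stage, each taken from its own independent episode.

Let $\bar d_h$ be the pooled law of $(s_h,a_h)$, with expectation $\bar{\mathbb E}$. The *pooled model* $\bar P_h$ is the conditional law of $s_{h+1}$:
$$\bar P_h=w_hP_{\mathrm{src},h}+(1-w_h)P_{\mathrm{tar},h},\qquad w_h=\lambda d^\mu_{\mathrm{src},h}/\bar d_h. \tag{1}$$

**Assumption 1** (Coverage). *For all policies $\nu$, stages $h$, and $M,M'\in\{\mathrm{src},\mathrm{tar}\}$, we have $d^\nu_{M,h}(s,a)\le C\,d^\mu_{M',h}(s,a)$ for all $(s,a)$.*

**Critics.** A critic class is a product $\mathcal F=\prod_h\mathcal F_h$ of sets of functions $f_h(s,a)\in[0,H-h+1]$, with $f_{H+1}=0$. Write $V^f_h=\max_af_h(\cdot,a)$, and let $\pi^f$ be greedy for $f$. The class is *closed in $M$* if $r_h+P_{M,h}V^f_{h+1}\in\mathcal F_h$ for all $f$ and $h$.

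### 2.1 What a vanishing modulus means

The residual of $f$ in $M$ under a backup policy $\pi$ is $f_h-r_h-P_{M,h}f_{h+1}(\cdot,\pi)$. Consider the critics whose source residuals have second moment at most $\epsilon$ under $\mu$ at every stage. The weak modulus $\delta_h^{\nu|\pi}(\epsilon)$ of Anonymous (2027) is the supremum, over these critics, of the second moment of the stage-$h$ target residual under $d^\nu_{\mathrm{tar},h}$.

The target residual of $Q^\pi_{\mathrm{src}}$ is $b^\pi_h=(P_{\mathrm{src},h}-P_{\mathrm{tar},h})V^\pi_{\mathrm{src},h+1}$. Let $\pi^\circ$ be greedy for $Q^\star_{\mathrm{src}}$, and define
$$\Gamma(\pi)=\sum_h\max_\nu\|b^\pi_h\|_{L_2(d^\nu_{\mathrm{tar},h})},\qquad \Gamma^\star=\Gamma(\pi^\circ),\qquad \Gamma_{\rm all}=\max_\pi\Gamma(\pi).$$

**Lemma 1.** *Under Assumption 1, if $Q^\pi_{\mathrm{src}}\in\mathcal F$, then*
$$0\le\sqrt{\delta_h^{\nu|\pi}(\epsilon)}-\|b^\pi_h\|_{L_2(d^\nu_{\mathrm{tar},h})}\le 2CH\sqrt\epsilon .$$

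Thus $\Gamma(\pi)$ sums the square roots of the zero-radius moduli, each at its worst evaluation policy. We call $\Gamma^\star=0$ *perfect transfer*. It holds whenever $Q^\star_{\mathrm{src}}=Q^\star_{\mathrm{tar}}$.

## 3 Policy Optimization with and without Labels

With labels, perfect transfer makes either dataset sufficient. We record this standard consequence of completeness as a baseline.

**Proposition 2** (Labeled data). *Suppose Assumption 1 holds and $\mathcal F$ is finite and closed in both environments. With probability at least $1-\delta$, fitted Q-iteration on $n$ source transitions per stage satisfies*
$$\mathrm{SubOpt}(\hat\pi)\le2\Gamma^\star+O\Big(CH^3\sqrt{\log(H|\mathcal F|/\delta)/n}\Big).$$
*On target transitions the same bound holds without the first term.*

Without labels, we divide the horizon into blocks of $m$ stages. The algorithm uses importance weighting inside each block and refits a value function between blocks (Appendix B.1).

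**Theorem 3** (Pooled data). *Suppose Assumption 1 holds, $\lambda=1/2$, and a finite class $\mathcal F$ contains $Q^\star_{\mathrm{src}}$. For each $m\in[H]$, there is an algorithm using $n$ pooled episodes such that, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le(9C)^{\lceil H/m\rceil}\left(\Gamma^\star+HC^m\sqrt{\frac{\log(8H|\mathcal F|^4/\delta)}{2n}}\right).$$
*For $m=1$ it needs only pooled transitions.*

**Theorem 4** (Small source fractions). *Under Assumption 1, a policy that is greedy for the optimal action values of the empirical pooled model satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le4HC^2e^{\lambda C^2H}\Big(\Gamma^\star+2H^2S\sqrt{A/n}\Big).$$

**Reading the bounds.** Each refit multiplies the error by $O(C)$, and each importance-weighted stage costs a factor $C$. Transitions force a refit at every stage, while episodes allow the balance $m\asymp\sqrt H$. In Theorem 4, errors grow only at stages where the pooled model follows the source. All these factors multiply the modulus as well as the statistical error.

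## 4 Lower Bounds

The exponential factors are necessary. Our family consists of three source–target pairs, called *null*, *aligned* and *decoy*. The learner may know the family, so the bounds apply whatever critic class it is given. This includes the tabular class, which satisfies realizability and completeness for all policies in both environments.

**Theorem 5** (Pooled transitions). *Fix $K\ge2$, an integer $L\ge5$, $\lambda\in(0,1/2]$, and $H\ge2\lceil4L/\lambda\rceil+4$. There are three instances with common $\rho,r,\mu$, with $A=2$ and $S\le2H$, that satisfy Assumption 1 with $C=3(K+1)^3$. In the null and aligned instances $Q^\star_{\mathrm{src}}=Q^\star_{\mathrm{tar}}$. In the decoy instance $\Gamma_{\rm all}\le HK^{(3-L)/2}$. Every algorithm using $n$ pooled transitions per stage has*

*(a) $\mathbb E\,\mathrm{SubOpt}\ge1/128$ on the null or the aligned instance, if $n\le K^L$;*

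*(b) $\mathbb E\,\mathrm{SubOpt}\ge1/64$ on the aligned or the decoy instance, for every $n$.*

**Theorem 6** (Pooled episodes). *Fix $K\ge2$, an integer $L\ge5$, $\lambda=1/2$, and $H\ge16L(L+1)+4$. There are two instances with common $\rho,r,\mu$, with $A=2$, $S\le2H$ and $C=3H(K+1)^3$, each satisfying $Q^\star_{\mathrm{src}}=Q^\star_{\mathrm{tar}}$. Every algorithm using $n\le K^L/3$ pooled episodes has $\mathbb E\,\mathrm{SubOpt}\ge1/128$ on one of them.*

**Reading the bounds.** The first action decides whether to enter the staircase. In the null instance the staircase is worthless. The decoy adds a bonus at the top, which real trajectories almost never reach but the pooled model does. The aligned instance also adds small payments along the staircase, so that both real environments deliver exactly the value the pooled model predicts.

These payments cancel in the mixture. A learner with labels sees them and enters. A learner without labels must observe the top level to rule out the null instance, and from transitions it can never rule out the decoy.

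**Corollary 7** (The cost of pooling). *Consider instances with $\Gamma^\star=0$, coverage $C$, and a class closed in both environments with $\log|\mathcal F|\le2H^2$. For $\lambda=1/2$ and large $H$, the worst-case sample size for expected suboptimality $1/200$ is as follows.*

| Data | Sample size | Range |
|---|---|---|
| Source alone, or target alone | $\mathrm{poly}(C,H)$ | all $C$ |
| Pooled episodes | $C^{\Theta(\sqrt H)}$ | $C\ge81H^2$ |
| Pooled transitions | $C^{\Theta(H)}$ | $C\ge81$ |

*For fixed $C\ge81$, $S\le2H$, $A=2$ and general $\lambda$, the number of pooled transitions required is $e^{\Theta(\lambda H)}$, up to factors polynomial in $H$.*

In this last setting, unlabeled source data are compatible with polynomial sample complexity exactly when their fraction is $O(\log H/H)$.

## 5 Pooling with Online Target Data

Hybrid algorithms collect target data with their own policies, which might be expected to expose a false route. In this section $\lambda=1/2$, source data still come from $\mu$, and target data come from an arbitrary mixture $\nu$ of policies. The pooled model is (1) with $\bar d_h=\frac12(d^\mu_{\mathrm{src},h}+d^\nu_{\mathrm{tar},h})$.

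**Theorem 8** (Failure of plain pooling). *Fix $\varepsilon\in(0,1/2]$ and an odd integer $L\ge5$, and let $H=4\lceil280L/\varepsilon^2\rceil+4$. There is an instance with $A=2$, $S\le2H$, $C=81$ and $\Gamma_{\rm all}\le H2^{(3-L)/2}$ with the following property. For every mixture $\nu$ of policies that always give each action probability at least $\varepsilon$, every optimal policy of the pooled model has $\mathrm{SubOpt}\ge1/32$.*

**Reading the bound.** Consider the population version of a hybrid loop that weights its two buffers equally, plans, and deploys an $\varepsilon$-exploratory policy. Once it has target data, its plan is wrong in every round. Both transfer terms in Theorem 1 of Anonymous (2027) are exponentially small on this instance at radius zero.

This failure can be repaired without labels. Let $\hat\mu$ and $\hat P$ be the empirical action and transition probabilities of the pooled transitions. Let $\hat d^\pi$ and $\hat V^\pi$ denote occupancies and values under $\hat P$. *Clipped pooling* solves
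$$\hat\pi\in\arg\max_\pi\big\{\hat V^\pi_1(\rho):\ \hat d^\pi_h(s,a)\le4C\,\hat d^{\hat\mu}_h(s,a)\ \text{ for all }h,s,a\big\}. \tag{2}$$
This is a linear program in the occupancies, and $\hat\mu$ is feasible.

**Theorem 9** (Clipped pooling). *Suppose only that $d^\pi_{\mathrm{src},h}\le Cd^\mu_{\mathrm{src},h}$ for all $\pi$ and $h$. For every fixed $\nu$, with $n$ pooled transitions per stage,*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le22HC\Big(\Gamma_{\rm all}+2H^3S\sqrt{A/n}\Big).$$

**Reading the bound.** Occupancy constraints are familiar in offline learning (Zhan et al., 2022), where the comparator is assumed to satisfy them. Here the optimal policy may violate (2) by an exponential factor. The proof shows that actions can matter very little wherever a violation occurs, so following the behavior policy there is harmless. This idea is related to the skipping of states with nearly equal action values in Tkachuk et al. (2024).

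By Theorem 5(b), no algorithm on pooled transitions achieves this bound with $\Gamma^\star$ in place of $\Gamma_{\rm all}$. An algorithm that resists the decoy must also fail on the aligned instance, where transfer is perfect.

## 6 Conclusion

A vanishing transfer modulus allows source data to replace target data, but it does not allow the two to be merged. Without labels, errors can grow exponentially in the horizon. Clipping prevents this growth when the modulus is small for all backup policies.

Our exponents match only up to constants, and we do not determine the complexity of pooled episodes at constant coverage. Theorems 5 and 6 concern passively collected data, Theorem 8 concerns the population model, and Theorem 9 is tabular.

## Organization of the Appendix

- Appendix A collects the tools and proves Lemma 1 and Proposition 2.
- Appendix B proves the pooled upper bounds.
- Appendix C constructs the staircase and proves the lower bounds.
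- Appendix D proves the results on online target data.

## A Analysis Tools

**Value differences.** Write $Q=Q^\star_{\mathrm{src}}$, $V=V^\star_{\mathrm{src}}$, $b=b^{\pi^\circ}$, and $G_h(s,a)=V_h(s)-Q_h(s,a)\ge0$. Since $r_j+P_{M,j}V_{j+1}=V_j-G_j-\mathbf 1_{\{M=\mathrm{tar}\}}b_j$, telescoping gives, for $h<h'$,
$$\mathbb E^\nu_M\Big[\sum_{j=h}^{h'-1}r_j+V_{h'}(s_{h'})\,\Big|\,s_h\Big]=V_h(s_h)-\mathbb E^\nu_M\Big[\sum_{j=h}^{h'-1}\big(G_j+\mathbf 1_{\{M=\mathrm{tar}\}}b_j\big)\,\Big|\,s_h\Big]. \tag{3}$$
Applying (3) to $\nu$ and to a target-optimal policy yields
$$\mathrm{SubOpt}(\nu)\le2\Gamma^\star+\sum_h\mathbb E^\nu_{\mathrm{tar}}G_h. \tag{4}$$
For any $f$, greediness gives
$$G_h(s,\pi^f_h(s))\le|f_h-Q_h|(s,\pi^\circ_h(s))+|f_h-Q_h|(s,\pi^f_h(s)). \tag{5}$$

**The empirical model.** Let $q_h$ be the pooled law of $(s_h,a_h,s_{h+1})$ and $\tilde q_h$ its empirical version. Put $\zeta_h=\|\tilde q_h-q_h\|_1$ and $\zeta=2\sum_h\zeta_h$. By Cauchy–Schwarz, $\mathbb E\zeta\le2HS\sqrt{A/n}$.

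Choose $\hat\mu$ and $\hat P$ arbitrarily where there are no data. Let $\hat q_h$ be the law of $(s_h,a_h,s_{h+1})$ when $\hat\mu$ is run in $\hat P$ from $\rho$. Then
$$\sum_h\bar{\mathbb E}\|\hat P_h-\bar P_h\|_1\le\zeta,\qquad\|\hat q_h-q_h\|_1\le\zeta. \tag{6}$$
For the first bound, both $\bar d_h\otimes\hat P_h$ and $q_h$ are within $\zeta_h$ of $\tilde q_h$. For the second, $\hat q_h$ and $\tilde q_h$ have the same conditional law given $s_h$. Hence $\|\hat q_h-q_h\|_1\le\|\hat q_{h-1}-q_{h-1}\|_1+2\zeta_h$, where the first term is absent for $h=1$.

*Proof of Lemma 1.* The critic $Q^\pi_{\mathrm{src}}$ gives the lower bound. Let $f$ fit the source at radius $\epsilon$, with residuals $e_j$, and set $g=f-Q^\pi_{\mathrm{src}}$. Then
$$g_h=\sum_{j\ge h}\mathbb E^\pi_{\mathrm{src}}[e_j\mid s_h,a_h].$$
By Jensen's inequality and coverage, each summand has norm at most $\sqrt{C\epsilon}$ in $L_2(d^\mu_{\mathrm{src},h})$. A second use of coverage gives $\|g_h\|_{L_2(d^\nu_{\mathrm{tar},h})}\le CH\sqrt\epsilon$ for every $\nu$. The target residual of $f$ is $b^\pi_h+g_h-P_{\mathrm{tar},h}g_{h+1}(\cdot,\pi)$, so the triangle and Jensen inequalities finish the proof. ∎

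*Proof of Proposition 2.* We use the least-squares guarantee for finite closed classes (Chen & Jiang, 2019). With probability at least $1-\delta$, the output $f$ has residuals $e_h=f_h-r_h-P_{\mathrm{src},h}V^f_{h+1}$ satisfying
$$\mathbb E^\mu_{\mathrm{src}}e_h^2\le\epsilon=O\big(H^2\log(H|\mathcal F|/\delta)/n\big)\quad\text{for all }h.$$
Let $\nu^\dagger$ choose the action maximizing $|f-Q|$. Backward induction gives $|f_h-Q_h|\le\sum_{j\ge h}\mathbb E^{\nu^\dagger}_{\mathrm{src}}[|e_j|\mid s_h,a_h]$. As above, this has norm at most $CH\sqrt\epsilon$ under every target occupancy. Now apply (4) and (5). For target data, take the target as the source. ∎

## B Upper Bounds for Pooled Data

### B.1 Proof of Theorem 3

The algorithm combines backward policy search (Bagnell et al., 2003) with minimum-distance estimation (Yatracos, 1985).

*Algorithm.* Split the stages into $k=\lceil H/m\rceil$ consecutive blocks $I_i$ of length at most $m$. Block $i$ starts at stage $h_i$, and $h_{k+1}=H+1$. Let $\mathcal B_i$ consist of the full state set and the sets $\{V^f_{h_i}>V^{f'}_{h_i}\}$ for $f,f'\in\mathcal F$. Define
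$$Z_i(B,g,f)=\mathbf 1_B(s_{h_i})\prod_{j\in I_i}\frac{\mathbf 1\{a_j=\pi^g_j(s_j)\}}{\mu_j(a_j|s_j)}\Big(\sum_{j\in I_i}r_j+V^f_{h_{i+1}}(s_{h_{i+1}})\Big).$$
Let $\mathbb E_n$ denote sample averages, and choose $f^{k+1}$ arbitrarily. For $i=k,\dots,1$, set
$$J_i(B)=\max_{g\in\mathcal F}\mathbb E_nZ_i(B,g,f^{i+1}),\qquad f^i\in\arg\min_{f\in\mathcal F}\max_{B\in\mathcal B_i}\big|\mathbb E_n[\mathbf 1_BV^f_{h_i}]-J_i(B)\big|.$$
Let $g^i$ attain the first maximum when $B$ is the full state set. The output follows $\pi^{g^i}$ on $I_i$. For $m=1$, every summand involves a single transition.

*Concentration.* Coverage implies $\mu_j(a|s)\ge1/C$ at reachable states, so all averaged variables lie in $[0,HC^m]$. There are at most $4H|\mathcal F|^4$ of them. By Hoeffding's inequality, with probability at least $1-\delta$ all averages are within
$$\alpha=HC^m\sqrt{\log(8H|\mathcal F|^4/\delta)/(2n)}$$
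of their means.

*One block.* Put $e_i=\bar{\mathbb E}|V^{f^i}_{h_i}-V_{h_i}|$, with $e_{k+1}=0$, and $\eta_i=\alpha+\Gamma^\star+Ce_{i+1}$. Let $\nu_g$ follow $\mu$ before $h_i$ and $\pi^g$ afterwards, and set
$$\Delta_i(B,g)=\tfrac12\sum_M\mathbb E_M^{\nu_g}\Big[\mathbf 1_B(s_{h_i})\sum_{j\in I_i}G_j\Big]\ge0.$$
Importance weighting, (3) and coverage give
$$\big|\mathbb E_nZ_i(B,g,f^{i+1})-\bar{\mathbb E}[\mathbf 1_BV_{h_i}]+\Delta_i(B,g)\big|\le\eta_i.$$
Since $\Delta_i(B,Q)=0$, it follows that $|J_i(B)-\bar{\mathbb E}[\mathbf 1_BV_{h_i}]|\le\eta_i$ for every $B$. It also follows that $\Delta_i(B,g^i)\le2\eta_i$ for the full state set $B$.

The objective defining $f^i$ is at most $\eta_i+\alpha$ at $f=Q$. Therefore
$$\big|\bar{\mathbb E}[\mathbf 1_B(V^{f^i}_{h_i}-V_{h_i})]\big|\le2\eta_i+2\alpha\le4\eta_i\quad\text{for all }B\in\mathcal B_i.$$
The sets where this difference is positive and negative both belong to $\mathcal B_i$, so $e_i\le8\eta_i$. Induction yields $\eta_i\le(9C)^{k-i}(\alpha+\Gamma^\star)$.

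*Conclusion.* Coverage at stage $h_i$ bounds $\sum_{j\in I_i}\mathbb E^{\hat\pi}_{\mathrm{tar}}G_j$ by $2C\cdot2\eta_i$. The sum over blocks is at most $\frac12(9C)^k(\alpha+\Gamma^\star)$, and (4) proves the theorem. ∎

### B.2 Proof of Theorem 4

*Coverage in the pooled model.* Let $R_h$ be the largest ratio to $\bar d_h$ of any stage-$h$ occupancy in $\bar P$. View (1) as a random choice of environment at each stage. Split the occupancy according to the last stage $j<h$ at which the source is chosen.

Paths with no such stage contribute at most $C\bar d_h$. The state measure just after a source step at $j$ is at most
$$R_j\lambda\, d^\mu_{\mathrm{src},j+1}\le R_j\lambda C\,d^\mu_{\mathrm{tar},j+1}.$$
It then evolves under target transitions only, so it contributes at most $R_j\lambda C^2\bar d_h$. Hence $R_h\le C+\lambda C^2\sum_{j<h}R_j$, which gives $R_h\le R:=Ce^{\lambda C^2H}$.

*Error propagation.* Let $\hat Q,\hat V$ be optimal in $\hat P$. Then
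$$|\hat Q_h-Q_h|\le H\|\hat P_h-\bar P_h\|_1+(1-w_h)|b_h|+\bar P_h|\hat V_{h+1}-V_{h+1}|.$$
By (6), the first two terms have total expectation at most $H\zeta+\Gamma^\star$ under $\bar d$, summed over stages. Unroll the inequality along the policy maximizing $|\hat Q-Q|$. Since $\bar d$ is the occupancy of $\mu$ in $\bar P$, we obtain $\bar{\mathbb E}|\hat Q_h-Q_h|\le R(H\zeta+\Gamma^\star)$.

By (4), (5) and coverage, $\mathrm{SubOpt}(\hat\pi)\le2\Gamma^\star+2HCR(H\zeta+\Gamma^\star)$. Taking expectations completes the proof. ∎

## C Lower Bounds

### C.1 Construction

Fix $K\ge2$ and integers $L\ge5$, $k\ge1$ and $m\ge0$. Let $N=k(m+1)+1$, and suppose $H\ge2(N+1)$. The actions are 0 and 1, and $\mu$ plays 1 with probability $\beta=1/(K+1)$ everywhere. Let $p(\ell)\propto K^{-\ell}$ be a distribution on the *levels* $0,\dots,L$. It satisfies
$$\sum_{\ell\ge i}p(\ell)\le K^{-i}. \tag{7}$$
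The edge $\{\ell,\ell+1\}$ belongs to the source if $\ell$ is even, and to the target if $\ell$ is odd.

**Positions.** An episode has steps $j=0,\dots,N$. The position $x_j$ evolves by a kernel $W_{M,j}$ as follows.

- *Root.* At step 0, action 0 leads to an absorbing sink, and action 1 draws an entry time $\tau$. If $m=0$, then $\tau=1$. If $m\ge1$, then $\tau=1$ with probability $1/2$, and otherwise $\tau$ is uniform on $[N]$. The agent occupies a waiting position indexed by $\tau$ until step $\tau$, when its position is a level drawn from $p$.
- *Rounds.* Steps $1,\dots,N-1$ form $k$ rounds. Each consists of $m$ gate steps followed by one stair step.
- *Gate step.* At a level, action 1 keeps the level and action 0 leads to the sink.
- *Stair step.* At level $\ell$, action 1 proposes $\ell+1$ and action 0 proposes $\ell-1$. If that edge exists and belongs to $M$, the move occurs with probability $1/2$. In all other cases the level is unchanged.
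- *Last step.* Step $N$ leaves the position unchanged.

**States and rewards.** Each step takes two stages. The first moves from state $x_j$ to state $(x_{j+1},z_j)$, where $z_j\in\{0,1\}$ is a coin. The second pays $z_j$ and moves to state $x_{j+1}$ under either action. The only other reward is $3/64$ for action 0 at the root. Any remaining stages leave the state unchanged.

Let $\bar W_j=\lambda W_{\mathrm{src},j}+(1-\lambda)W_{\mathrm{tar},j}$, and define
$$D_N(x)=\mathbf 1\{x=L\},\qquad D_j(x)=\max_a(\bar W_jD_{j+1})(x,a),\qquad u_{M,j}=\tfrac14(\bar W_j-W_{M,j})D_{j+1}.$$
Thus $D_j$ is the best probability of finishing at the top under the averaged dynamics.

The function $u_{M,j}$ vanishes except at a level during a stair step. There, at most one environment can move, and it does so with probability $1/2$. Consequently
$$|u_{M,j}|\le\tfrac18,\qquad\lambda u_{\mathrm{src},j}+(1-\lambda)u_{\mathrm{tar},j}=0. \tag{8}$$

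**The three instances.** They differ only in the laws of the coins.

- *Null.* Every coin is fair, independently of the move.
- *Decoy.* As in the null instance, except that $z_N=1$ with probability $3/4$ when $x_N=L$, in both environments.
- *Aligned.* As in the decoy, except at each stair step $j$ and pair $(\ell,a)$. There, environment $M$ adds $u_{M,j}(\ell,a)$ to the probability of next state $(\ell,1)$ and subtracts it from that of $(\ell,0)$.

At a stair step the level stays unchanged with probability at least $1/2$. By (8), the kernels are therefore valid, and each coin value has conditional probability in $[1/4,3/4]$ given the move. The position kernels are the same in all three instances.

We use one binomial estimate. If $X$ is binomial with mean $t\ge2L$, Chebyshev's inequality gives
$$\Pr(X<L)\le\frac{t}{(t-L+1)^2}\le\frac{2L}{(L+1)^2}<\frac38. \tag{9}$$

### C.2 Properties of the instances

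**Lemma 10** (Coverage). *Under $\mu$, the law of $x_j$ is the same in all six environments, and its restriction to the levels is a multiple of $p$. Assumption 1 holds with $C=3J(K+1)^3$, where $J=1$ if $m=0$ and $J=2N\le H$ otherwise.*

*Proof.* We have $p(\ell)\beta=p(\ell+1)(1-\beta)$. So under $\mu$, a stair step preserves $p$ in either environment. Gate steps rescale it, and entries add multiples of it. This proves the first claim. The multiple is $\beta$ if $m=0$. If $m\ge1$, the new entrants alone make it at least $\beta/(2N)$.

The edges of one environment are disjoint. Under any policy, level $\ell$ can therefore be reached only by entering at $\ell$ or at its partner. This has probability at most $(K+1)p(\ell)$, so the occupancy ratio at a level is at most $J(K+1)^2$.

At waiting positions and at the sink, the ratio is at most $1/\beta=K+1$. Including the action costs a factor $K+1$, and including the coin costs a factor 3. ∎

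**Lemma 11** (Null and decoy values). *In the null instance, $Q^\pi_{\mathrm{src}}=Q^\pi_{\mathrm{tar}}$ for all $\pi$. In the decoy, $\Gamma_{\rm all}\le HK^{(3-L)/2}$. In both, root action 0 is better than action 1 in the target by at least $1/32$.*

*Proof.* In the null instance every coin has mean $1/2$, so the values agree and the root gap is $3/64$.

In the decoy, finishing at $L$ requires entry at a level at least $L-1$. By (7), the root gap is at least $\frac3{64}-\frac14K^{1-L}\ge\frac1{32}$.

For any $\pi$, the source value at a given step takes one common value on the levels $\ell\le L-2$, because they cannot reach $L$. The kernels differ only at stair steps, where they move by at most one level. Hence $b^\pi_h$ vanishes except at levels $\ell\ge L-2$, and $|b^\pi_h|\le1/4$. A target trajectory visits these levels only after entry at a level at least $L-3$. By (7), each term of $\Gamma(\pi)$ is at most $K^{(3-L)/2}$. ∎

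**Lemma 12** (Aligned values). *In the aligned instance, $Q^\star_{\mathrm{src}}=Q^\star_{\mathrm{tar}}$. If $k\ge4L/\lambda$, root action 1 is better than action 0 by at least $1/32$.*

*Proof.* For $j<N$ and either environment, the definition of $u_{M,j}$ gives
$$\mathbb E_M\big[z_j+\tfrac14D_{j+1}(x_{j+1})\mid x_j=x,\ a\big]=\tfrac12+\tfrac14(\bar W_jD_{j+1})(x,a).$$
The last coin has mean $\frac12+\frac14D_N(x_N)$. By backward induction, the optimal value at position $x$ and step $j\ge1$ is
$$\tfrac12(N-j+1)+\tfrac14D_j(x)$$
in both environments. The first display shows that the optimal action values agree as well.

Under $\bar W$, the policy that always plays 1 passes every gate and never descends. Below the top, it climbs with probability at least $\lambda/2$ at each stair step. It enters at step 1 with probability at least $1/2$, and then reaches $L$ with probability at least $5/8$ by (9). The root gap is therefore at least $\frac14\cdot\frac5{16}-\frac3{64}=\frac1{32}$. ∎

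### C.3 Proofs of Theorems 5 and 6 and Corollary 7

Suppose two instances have opposite optimal root actions, both with gap at least $1/32$. Let their data laws be at total variation distance $t$. The two probabilities of a wrong root action sum to at least $1-t$. On one of the instances, therefore,
$$\mathbb E\,\mathrm{SubOpt}\ge(1-t)/64. \tag{10}$$
In both constructions below there are at most $N+L+1\le H$ positions per step, so $S\le2H$. Lemmas 10–12 give the remaining structural claims.

*Proof of Theorem 5.* Take $m=0$ and $k=\lceil4L/\lambda\rceil$. At the first stage of any step, the source and target have the same state-action law by Lemma 10. The pooled transition thus averages their kernels with weights $\lambda$ and $1-\lambda$, and the adjustments cancel by (8). The transition law at the second stage is determined by the pooled law of $(x_{j+1},z_j)$, which is a marginal of the first.

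Hence the aligned and decoy instances generate identical data laws, and (10) proves (b).

The decoy and null transition laws differ only at the two stages of step $N$. At each, their distance is at most $p(L)/4\le K^{-L}/4$. The aligned and null datasets are therefore at distance at most $nK^{-L}/2\le1/2$, which proves (a). ∎

*Proof of Theorem 6.* Take $m=L$ and $k=8L$. Call a stair step a *visit* if the position at that step is a level.

Consider a trajectory with at most one visit. In the aligned and decoy instances, every factor of its probability is the same in all four environments, except possibly the transition at the visit. Averaging over the label affects only that factor, where the adjustments cancel by (8). The two pooled episode laws thus agree on all such trajectories.

After a first visit, a second one requires passing the $m$ gates of the next round. This has probability at most $\beta^m\le K^{-L}$. So the aligned and decoy episode laws are at distance at most $K^{-L}$.

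The decoy and null episode laws are at distance at most $K^{-L}/4$. For $n\le K^L/3$, the aligned and null datasets are at distance at most $5/12$, and (10) applies. ∎

*Proof of Corollary 7.* Starting from $\mathcal F_{H+1}=\{0\}$, let $\mathcal F_h$ contain the optimality backups of $\mathcal F_{h+1}$ in all six environments. This class is closed in each of them, and $\log|\mathcal F|\le H^2\log6\le2H^2$.

For transitions, take $K=(C/3)^{1/3}-1\ge C^{1/7}$ and $L=\Theta(H)$ in Theorem 5. For episodes, take $K=(C/(3H))^{1/3}-1\ge C^{1/14}$ and $L=\Theta(\sqrt H)$ in Theorem 6. In both cases $K\ge2$.

The upper bounds follow from Proposition 2 and from Theorem 3 with $m=1$ and $m=\lceil\sqrt H\rceil$, taking $\delta=1/(400H)$.

For the last claim, combine Theorem 4 with Theorem 5 at $K=2$ and $L=\lfloor\lambda(H-6)/8\rfloor$. If this $L$ is below 5, then $\lambda H=O(1)$ and only the upper bound is needed. ∎

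## D Pooling with Online Target Data

### D.1 Proof of Theorem 8

Take the decoy with $K=2$, $m=0$ and $k=2\lceil280L/\varepsilon^2\rceil$. Modify the target so that, at a stair step, it ignores the chosen action and uses an independent draw from $\mu$.

Each environment still moves only along its own edges and preserves $p$ under $\mu$. These are the only properties of stair steps used in Lemmas 10 and 11. Thus $C=81$, the bound on $\Gamma_{\rm all}$ holds, and entering the staircase loses at least $1/32$.

Given entry, the target level now has law $p$ at every step under every policy. Hence
$$\varepsilon^2p(\ell)\le d^\nu_{\mathrm{tar}}(\ell,1)\le p(\ell),\qquad d^\mu_{\mathrm{src}}(\ell,1)=p(\ell)/9,$$
where $(\ell,1)$ denotes level $\ell$ with action 1. The weights in (1) at this pair satisfy $w\ge1/10$ and $1-w\ge9\varepsilon^2/10$.

Play action 1 throughout in the pooled model. The only possible descents are from even levels, so the index $\lceil\ell/2\rceil$ never decreases. An even level rises with probability at least $1/20$, which increases the index. An odd level below $L$ rises with probability at least $\frac{9\varepsilon^2}{10}\cdot\frac16$. Since $L$ is odd, it is absorbing and is the only level with the largest index.

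Until $L$ is reached, each pair of steps therefore increases the index with conditional probability at least $\varepsilon^2/140$. At most $L$ increases are needed, and there are at least $280L/\varepsilon^2$ pairs. By (9), the top is reached with probability at least $5/8$.

In the pooled model, entering thus gains at least $\frac5{32}-\frac3{64}>0$. Every optimal policy of that model enters. ∎

### D.2 Proof of Theorem 9

Put $\xi=\Gamma_{\rm all}+H^2\zeta$, and let $\hat{\mathbb E}^\pi$ denote expectation in $\hat P$.

*Feasible policies are evaluated accurately.* Let $v=V^{\pi'}_{\mathrm{src}}$ for any Markov policy $\pi'$. By (6),
$$\begin{aligned}\hat{\mathbb E}^{\hat\mu}\big|(\hat P_j-P_{\mathrm{src},j})v_{j+1}\big|&=\sum_{s,a}\Big|\sum_{s'}\hat q_j(s,a,s')\big(v_{j+1}(s')-P_{\mathrm{src},j}v_{j+1}(s,a)\big)\Big|\\&\le\tfrac12\,\mathbb E^\nu_{\mathrm{tar}}|b_j^{\pi'}|+H\zeta.\end{aligned}$$
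The inequality replaces $\hat q_j$ by $q_j$, whose source part contributes zero. These bounds sum to at most $\xi$.

If $\pi$ is feasible in (2) and agrees with $\pi'$ before stage $h$, telescoping now gives
$$\Big|\hat{\mathbb E}^\pi\Big[\sum_{j<h}r_j+V^{\pi'}_{\mathrm{src},h}(s_h)\Big]-V^{\pi'}_{\mathrm{src},1}(\rho)\Big|\le4C\xi. \tag{11}$$

*A feasible comparator.* Define $\tilde\pi$ forward in time. At stage $h$, let
$$B_h=\big\{s:\ \hat d_h^{\tilde\pi}(s)>4C\,\hat d_h^{\hat\mu}(s,\pi^\circ_h(s))\big\},$$
which depends only on the earlier stages of $\tilde\pi$. Play $\hat\mu$ on $B_h$ and $\pi^\circ$ elsewhere.

Suppose $\hat d^{\tilde\pi}_h(s)\le4C\hat d^{\hat\mu}_h(s)$ for all $s$, as holds at $h=1$. On $B_h$, the constraint in (2) follows by multiplying by $\hat\mu_h(a|s)$. Outside $B_h$ it holds by definition. Applying $\hat P_h$ gives the state bound at stage $h+1$. By induction, $\tilde\pi$ is feasible.

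*Clipping loses little.* Let
$$y_h(s)=\mathbf 1_{B_h}(s)\sum_a\hat\mu_h(a|s)G_h(s,a)\in[0,H],\qquad Y_h=\mathbb E^{\tilde\pi}_{\mathrm{src}}\,y_h(s_h).$$
By (3), the source suboptimality of $\tilde\pi$ is $\sum_hY_h$.

Consider the two policies that follow $\tilde\pi$ and switch to $\pi^\circ$ at stage $h$ and at stage $h+1$. Their source values at stage $h$ are $V_h$ and $V_h-y_h$, and their initial values differ by $Y_h$. Apply (11) with $\pi=\tilde\pi$ to each and subtract:
$$\hat{\mathbb E}^{\tilde\pi}y_h\le Y_h+8C\xi.$$

On the other hand, $y_h$ is supported on $B_h$. The definition of $B_h$, (6) and source coverage give
$$\hat{\mathbb E}^{\tilde\pi}y_h\ge4C\Big(\tfrac12\sum_sd^\mu_{\mathrm{src},h}(s,\pi^\circ_h(s))\,y_h(s)-H\zeta\Big)\ge2Y_h-4C\xi.$$
The two inequalities imply $Y_h\le12C\xi$.

*Conclusion.* Apply (11) at $h=H+1$ to $\hat\pi$ and to $\tilde\pi$. Since $\hat\pi$ solves (2), its source suboptimality is at most $12HC\xi+8C\xi$.

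For every $\pi$, the source and target values differ by $\sum_h\mathbb E^\pi_{\mathrm{tar}}b^\pi_h$, whose absolute value is at most $\Gamma_{\rm all}$. Therefore
$$\mathrm{SubOpt}(\hat\pi)\le12HC\xi+8C\xi+2\Gamma_{\rm all}\le22HC\xi.$$
The bound on $\mathbb E\zeta$ completes the proof. ∎
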